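# Superlinear Resolution Width for the Non-Promise Version of Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

A unique sink orientation (USO) directs the edges of the $n$-dimensional hypercube so that every face contains exactly one sink. Every outmap has either a sink or a *clash*, a pair of vertices showing that it is not a USO. The negation of this statement is a CNF formula $\mathcal F_n$ whose clauses have at most $2n$ literals. Marques refuted it by resolution, using clauses with about $n^2/2$ literals.

We ask whether linear width is enough, and we show that it is not. Every resolution refutation of $\mathcal F_n$ has width $\Omega(n^{3/2}/\sqrt{\log n})$, even if all clauses that hold in every USO are added as axioms. In contrast, polynomial calculus refutes $\mathcal F_n$ in degree $2n$.

We also show that Marques's refutation is optimal in two restricted senses. For $n\ge 2$, it minimizes the largest number of vertices mentioned in a clause. For the weaker formula that uses one fixed order of the dimensions, its width is optimal up to an additive $3$, and its size up to a constant factor in the exponent. The exact order of the width of $\mathcal F_n$ remains open, as does its minimum refutation size.

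## 1 Introduction

Unique sink orientations describe the combinatorics of pivoting in linear complementarity problems and linear programs. They first appeared in the work of Stickney and Watson [14]. Szabó and Welzl [15] characterized them by a condition on pairs of vertices, and a pair violating this condition is called a *clash*. This leads to the total search problem Sink-or-Clash [8], in which the input is an arbitrary outmap and either a sink or a clash is accepted.

Marques [10] studied this problem through its unsatisfiable CNF formula $\mathcal F_n$. Narrow resolution refutations correspond to reductions to local search (see [9]), and he constructed a refutation $\mathcal P_n$ of width at most $(n^2-n+6)/2$. A solution is verified by reading at most $2n$ bits, so $\mathcal P_n$ is much wider than the formula it refutes. It also follows a single order of the dimensions, and it uses none of the larger certificates of non-completability introduced in the same paper. This suggests the following question.

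> Does $\mathcal F_n$ have a resolution refutation of width $O(n)$, possibly with the help of certificates?

We answer it negatively. We know of no earlier superlinear lower bound on this width.

The closest earlier results count vertex evaluations. Schurr and Szabó [13] proved that deterministic algorithms need $\Omega(n^2/\log n)$ of them. Batziou, Fearnley, Hollender and Savani [4] raised this to $\Omega(n^3/\log n)$, and Baligács, Disser and Mosis [3] proved a bound of $n^{\Omega(\log n)}$ that also holds for randomized algorithms. Such bounds do not imply width bounds. For example, Sink-of-DAG on $N$ nodes needs $N^{\Omega(1)}$ queries, but it has refutations of width $O(\log N)$ [9]. An adversary for width may change answers that have been forgotten, but it has to survive forever.

Our adversary borrows from [13] the idea of hiding the sink in an untouched hypersink, found by fixing logarithmically many coordinates. Modifying a USO to create such a hypersink is also central in [3, 4]. The new difficulty is that every dimension spent in this way has to be recovered, although a few remembered edges in each dimension can obstruct the usual constructions.

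Section 2 introduces the formulas and the adversary method. Section 3 proves the two optimality statements for $\mathcal P_n$. Every refutation has a clause mentioning $n$ vertices (Theorem 9), and the fixed-order formula needs width $\binom n2$ and size $2^{n^2/4-O(n)}$ (Theorem 10).

Section 4 contains the main result, the bound $\Omega(n^{3/2}/\sqrt{\log n})$ on the width of $\mathcal F_n$ (Theorem 11). It does not depend on Section 3.

Finally, Section 5 deduces the same lower bound for the depth of reductions to local search that evaluate single edges. It also gives the polynomial calculus refutation of degree $2n$.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $\mathfrak C=\{0,1\}^n$. We write $\oplus$ for bitwise XOR, $e_j$ for the $j$th unit vector, and $u_I$ for the restriction of $u$ to $I\subseteq[n]$. The face through $u$ spanned by $I$ is $\mathfrak C_u^I$. Logarithms have base $2$.

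An *outmap* is any function $s\colon\mathfrak C\to\{0,1\}^n$, where $s(u)_j=1$ means that the $j$-edge at $u$ is outgoing. Thus $u_j\oplus s(u)_j$ is the value of coordinate $j$ towards which this edge points. A vertex $u$ is a *sink* of $\mathfrak C_u^I$ if $s(u)_I=0$.

For distinct $u,v$, let $I_{u,v}$ be the set of dimensions in which they differ. They *clash* if $s(u)$ and $s(v)$ agree on $I_{u,v}$.

**Theorem 1** ([15, Lemma 2.3]). *An outmap is a USO if and only if it has no clash.*

For instance, the *uniform* outmap $s(u)=u\oplus z$ is a USO with sink $z$. Joining USOs on two opposite facets by edges that all point the same way also gives a USO.

### 2.2 The Formula of Sink-or-Clash

We use a variable $x_{u,j}$ for each bit $s(u)_j$. A clause *mentions* $u$ if it contains a literal of some $x_{u,j}$.

**Definition 2** (Formula of Sink-or-Clash [10]). The formula $\mathcal F_n$ contains the *non-sink clause* $\bigvee_j x_{u,j}$ for every vertex $u$. For all $u\ne v$ and $o\in\{0,1\}^{I_{u,v}}$, it also contains the *non-clash clause* forbidding that $s(u)$ and $s(v)$ both equal $o$ on $I_{u,v}$.

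**Definition 3** (Fixed-Order Formula). The formula $\mathcal G_n$ contains the non-sink clauses. For all $u\neq v$, with $j=\max I_{u,v}$, it also contains the two clauses forbidding
$$s(u)_{[j]}=s(v)_{[j]}=0^j\qquad\text{and}\qquad s(u)_{[j]}=s(v)_{[j]}=0^{j-1}1.$$

Every clause of $\mathcal G_n$ contains a clause of $\mathcal F_n$. The formula $\mathcal G_n$ only compares sinks of faces spanned by initial segments of $[n]$, in the manner of the problem OPDC of [8].

A *resolution step* derives $C\vee D$ from $C\vee x$ and $D\vee\neg x$. A *refutation* derives the empty clause from a set of initial clauses. Its *size* is the number of steps, and its *width* is the maximum number of literals in one of its clauses.

**Lemma 4** ([10, Section 4.1]). *Both $\mathcal F_n$ and $\mathcal G_n$ have a refutation $\mathcal P_n$ of size $2^{O(n^2)}$ and width at most $(n^2-n+6)/2$, in which every derived clause mentions at most $n$ vertices.*

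*Proof.* We recall the construction, which is the same for both formulas. For $n=1$, it takes two steps.

For $n>1$, let $D_u=\bigvee_{j<n}x_{u,j}$, and fix $u$ with $u_n=1$. For each $v$ with $v_n=0$, take the clause that excludes $s(u)=s(v)=e_n$ and resolve it with the non-sink clauses of $u$ and $v$. This gives $D_u\vee D_v$. A copy of $\mathcal P_{n-1}$ on the facet $v_n=0$, carrying $D_u$ along, then derives $D_u$. Once this has been done for every $u$, one more copy derives the empty clause.

The widths satisfy $w_n\le\max(2n,\,w_{n-1}+n-1)$. Each level of the recursion multiplies the size by $2^{O(n)}$ and adds at most one mentioned vertex. ∎

### 2.3 Adversaries

A *record* is a partial assignment $\rho$ to the variables, and $|\rho|$ is the number of variables it assigns. It *mentions* the vertices of those variables. The *record of a clause* is the smallest record falsifying it.

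**Definition 5** (Evasive Record, Admissible Clause). A record is *evasive* if it agrees with some USO whose sink it does not mention. A clause is *admissible* if its record is not evasive.

Non-sink clauses are admissible, and so is every clause that holds in all USOs. This covers all of $\mathcal F_n$ and $\mathcal G_n$. It also covers the clause excluding any non-completable partial outmap, and in particular any certificate of [10, Section 5].

Let $\mathcal H$ be a family of records. We call $\rho\in\mathcal H$ *extendable* if, for every variable, some member of $\mathcal H$ contains $\rho$ and assigns that variable. The next lemma is the standard adversary argument for resolution [1, 11].

**Lemma 6.** *Let $\mathcal H$ be nonempty and closed under taking subrecords. Consider a refutation in which no initial clause has its record in $\mathcal H$. Then the record of some derived clause belongs to $\mathcal H$ and is not extendable.*

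*Proof.* The record of the empty clause is in $\mathcal H$. Take the first clause whose record $\rho$ is in $\mathcal H$. It was derived by resolving on some variable. If $\rho$ could be extended to this variable within $\mathcal H$, the extension would falsify one of the two premises. The record of that earlier clause would then be in $\mathcal H$, a contradiction. ∎

## 3 Optimality of the Known Refutation

### 3.1 Number of Vertices

The first bound uses recursively combed orientations, as does the linear query bound of [13]. We phrase the invariant so that it survives forgetting.

**Definition 7** (Splittable Partial Outmap). Let $P\subseteq\mathfrak C$. A map $s\colon P\to\{0,1\}^n$ is *splittable* if every $Q\subseteq P$ with $|Q|\ge2$ has a *splitting dimension*. This is a dimension $j$ such that $u_j$ is not constant on $Q$, while $u_j\oplus s(u)_j$ is constant on $Q$.

A splittable map extends to a USO. If $|P|\le1$, a uniform outmap works. Otherwise, take a splitting dimension $j$ of $P$, complete the two facets by induction, and direct all $j$-edges the common way.

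**Lemma 8.** *Let $s$ be splittable on $P$, and let $v\notin P$. One can prescribe at most $|P|$ bits of $s(v)$ so that every choice of the other bits is splittable on $P\cup\{v\}$. All prescribed bits lie in dimensions on which $P\cup\{v\}$ is not constant.*

*Proof.* We use induction on $|P|$, the empty case being trivial. If $P=\{u\}$, choose $j\in I_{u,v}$. If $|P|\geq 2$, choose a splitting dimension $j$ of $P$. Prescribe $s(v)_j$ so that $u_j\oplus s(u)_j$ is constant on $P\cup\{v\}$.

The set $P'=\{u\in P\mid u_j=v_j\}$ is smaller than $P$. Applying the induction hypothesis to $P'$ prescribes at most $|P|-1$ further bits, none of them in dimension $j$.

Now take a nonempty $Q\subseteq P$. If $Q\subseteq P'$, then $Q\cup\{v\}$ has a splitting dimension by induction. Otherwise, $j$ is one. ∎

**Theorem 9.** *Every refutation from admissible clauses has a derived clause that mentions at least $n$ vertices.*

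*Proof.* Let $\mathcal H$ consist of the records that agree with a splittable map which is defined on the mentioned vertices and never takes the value $0^n$. This family is closed under subrecords, and its members are evasive.

If $\rho\in\mathcal H$ mentions fewer than $n$ vertices, Lemma 8 leaves a free bit at any new vertex. Setting this bit to $1$ shows that $\rho$ is extendable. The claim follows from Lemma 6. ∎

Initial clauses of $\mathcal F_n$ mention at most two vertices. Hence, by Lemma 4, the value $n$ is exact for every $n\ge2$.

### 3.2 A Fixed Order of the Dimensions

The size bound below uses a random restriction that keeps a sparse random set of vertices alive, in the style of [2].

**Theorem 10.** *For $n\ge2$, every refutation of $\mathcal G_n$ has width at least $\binom n2$ and size at least $2^{(\lfloor n/2\rfloor-1)\lceil n/2\rceil}$.*

*Proof.* **Width.** Call an outmap *ordered* if, for every $j$, each face spanned by $[j]$ has exactly one sink. Let $\mathcal H$ consist of the records that agree with an ordered outmap whose global sink they do not mention. This family is nonempty and closed under subrecords. It contains no record of a clause of $\mathcal G_n$.

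By Lemma 6, it suffices to show that every $\rho\in\mathcal H$ with $|\rho|<\binom n2$ is extendable. Let $s$ be an ordered outmap witnessing $\rho\in\mathcal H$, with sink $z$. Variables at vertices other than $z$ can be assigned according to $s$. For a variable at $z$, we first move the sink.

For $t\in[n]$, let $u^t$ be the sink of $\mathfrak C^{[t-1]}_{z\oplus e_t}$. For $1\le r<t$, let $X_{r,t}$ consist of $x_{u^t,r}$ and all variables at vertices of $\mathfrak C^{[r-1]}_{u^t\oplus e_r}$. These $\binom n2$ sets are pairwise disjoint, so $\rho$ avoids one of them, say $X_{r,t}$. Let $z'$ be the sink of $\mathfrak C^{[r-1]}_{u^t\oplus e_r}$, and change $s$ by setting
$$s(z)_t=1,\qquad s(u^t)_r=1,\qquad s(z')=0^n.$$

The result still agrees with $\rho$. Among the faces spanned by $[j]$:

- for $j<r$, no sink changes;
- for $r\le j<t$, the only change is that $z'$ replaces $u^t$ as the sink of their common face;
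- for $j\ge t$, the only change is that $z'$ replaces $z$.

So the new outmap is ordered, and its sink $z'\ne z$ is not mentioned. Hence $\rho$ is extendable.

**Size.** Let $h=\lfloor n/2\rfloor$. Independently in every face spanned by $[h]$, choose a uniformly random *live* vertex, and fix the first $h$ bits of all outmaps to the uniform orientation towards it. Fix the last $n-h$ bits of each non-live vertex by independent fair coins.

This restriction turns $\mathcal G_n$ into a copy of $\mathcal G_{n-h}$ on the live vertices. We apply Theorem 9 to the restricted refutation. It shows that some derived clause $E$ of the original refutation is not satisfied by the restriction and has unassigned variables at $L_E\ge n-h$ live vertices.

Now fix a clause $E$ and one of the faces. Suppose that $E$ has literals in dimensions above $h$ at exactly $k$ vertices of this face, and select one such literal at each of them. Give the face weight $0$ if a selected literal is satisfied. Otherwise, give it weight $2^{h-1}$ if the live vertex is among these $k$ vertices, and weight $1$ if it is not. The expected weight is at most
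$$2^{-k}+k2^{-h}\cdot2^{-(k-1)}\cdot2^{h-1}=(k+1)2^{-k}\le1.$$

By independence, the product of all weights has expectation at most $1$. If $E$ is not satisfied, this product equals $2^{(h-1)L_E}$. By Markov's inequality, $E$ is not satisfied and has $L_E\ge n-h$ with probability at most $2^{-(h-1)(n-h)}$. A union bound over the derived clauses finishes the proof. ∎

## 4 Lower Bound for the Width of Sink-or-Clash

Both arguments of Theorem 10 create clashes which $\mathcal G_n$ cannot detect. For $\mathcal F_n$, our adversary will stay consistent with a USO at all times. Throughout this section, let
$$m=\lceil\log n\rceil,\qquad K=\left\lfloor\sqrt{\frac n{6m}}\right\rfloor,\qquad w=\frac n4\left\lfloor\frac K3\right\rfloor,$$
and assume that $n$ is large enough that $K\ge3$. In particular, $m\le n/4$.

**Theorem 11.** *Every refutation from admissible clauses has width greater than $w$. In particular, for all sufficiently large $n$, every refutation of $\mathcal F_n$ has width at least*
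$$\frac{n^{3/2}}{30\sqrt{\log n}}.$$

### 4.1 Construction Techniques

We need to modify USOs on parts that are not faces. For this we use Schurr's correspondence between USOs and periodic cube tilings [12] (see also [6]), written in Boolean coordinates.

A *direction* is a pair $(j,d)\in[n]\times\{0,1\}$, to be read as "the $j$-edge points towards the value $d$". Let $\Omega$ be the set of all $0/1$ vectors indexed by directions. We call its elements *points*.

**Definition 12** (Tile). For $u\in\mathfrak C$ and $o\in\{0,1\}^n$, the *tile* of $(u,o)$ is
$$\tau(u,o)=\{y\in\Omega\mid y_{(j,\,u_j\oplus o_j)}=o_j\text{ for all }j\in[n]\}.$$
A *tiling* of $R\subseteq\Omega$ is a partition of $R$ into tiles.

Represent a vertex $u$ by the point $\hat u$ with $\hat u_{(j,d)}=u_j\oplus d$. We say that $R$ *contains the vertex* $u$ if $\hat u\in R$.

The only vertex contained in $\tau(u,o)$ is $u$. Therefore, a tiling of $R$ assigns exactly one value $s(u)=o$ to each vertex in $R$. We call $R$ *$\rho$-tileable* if it has a tiling for which these values agree with the record $\rho$. A disjoint union of $\rho$-tileable sets is $\rho$-tileable.

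**Lemma 13.** *Every tiling of $\Omega$ defines a USO, and the tile of its sink contains the all-zero point.*

*Proof.* If $\tau(u,o)$ and $\tau(v,o')$ are disjoint, they prescribe different values to some coordinate. So for some $j$ we have $u_j\oplus o_j=v_j\oplus o'_j$ and $o_j\ne o'_j$. Then also $u_j\neq v_j$, so $u$ and $v$ do not clash, and Theorem 1 applies. Every tile $\tau(u,0^n)$ contains the all-zero point. ∎

A set $T$ of directions is *consistent* if it has at most one direction in each dimension. A set $R\subseteq\Omega$ is *determined by* $T$ if membership in $R$ depends only on the coordinates in $T$. For a set $J$ of directions, let
$$Z(J)=\{y\in\Omega\mid y_a=0\text{ for all }a\in J\}.$$
The vertices in $Z(J)$ are those with $u_j=d$ for all $(j,d)\in J$. If $J$ is consistent, they form a face.

**Lemma 14** (Refilling). *If $R$ is determined by a consistent set and contains no vertex mentioned by $\rho$, then $R$ is $\rho$-tileable.*

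*Proof.* Enlarge the consistent set to $\{(j,z_j)\mid j\in[n]\}$ for some $z\in\mathfrak C$. Fixing these $n$ coordinates in all possible ways partitions $\Omega$ into the tiles $\tau(u,u\oplus z)$. The set $R$ is a union of some of them. ∎

The next lemma is a form of Schurr's phase flips [12].

**Lemma 15** (Combing). *Let $R$ be $\rho$-tileable and determined by $T$. Let $J$ be a consistent set that shares no dimension with $T$. Suppose that $\rho$ assigns no $x_{u,j}$ for which $\hat u\in R$ and $j$ is a dimension of $J$. Then $R\setminus Z(J)$ is $\rho$-tileable.*

*Proof.* Define $\varphi\colon\Omega\to\Omega$ by overwriting $y_{(j,1-d)}$ with $1\oplus y_{(j,d)}$ for every $(j,d)\in J$. No coordinate in $T$ changes, so $\varphi^{-1}(R)=R$.

For $(j,d)\in J$ and $b\in\{0,1\}$, we have $\varphi(y)_{(j,b)}=y_{(j,d)}\oplus d\oplus b$. Hence $\varphi(y)$ satisfies the $j$th condition of $\tau(u,o)$ exactly when $y_{(j,d)}=u_j\oplus d$. It follows that $\varphi^{-1}(\tau(u,o))=\tau(u,o')$, where $o'_j=u_j\oplus d$ for $(j,d)\in J$, and $o'$ equals $o$ elsewhere.

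Take a tiling of $R$ that agrees with $\rho$, and replace every tile by its preimage. The result is again a tiling of $R$. It agrees with $\rho$, because only bits in the dimensions of $J$ were changed. Each new tile fixes all coordinates in $J$, so it lies either inside $Z(J)$ or outside it. We keep the tiles that lie outside. ∎

### 4.2 Layouts

The adversary keeps a hypersink that contains no mentioned vertex, and divides the rest of $\Omega$ into pieces. Lemmas 14 and 15 can be applied as long as all pieces are determined by one small consistent set. The following structure keeps that set small.

**Definition 16** (Layout). A *layout* of length $k\le K$ for a record $\rho$ consists of sets of directions $J_1,\dots,J_k$ and $V_1,\dots,V_k$, and of possibly empty *pieces* $R_{i,q}\subseteq\Omega$ for $1\le i\le q\le k$. Put $V_0=\emptyset$ and
$$Z_p=Z(J_1\cup\dots\cup J_p),\qquad B_p=\Omega\setminus\bigcup_{i\le q\le p}R_{i,q},\qquad T=V_1\cup\dots\cup V_k.$$
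We require the following properties.

1. The pieces together with $Z_k$ partition $\Omega$, and each $R_{i,q}$ is disjoint from $Z(J_i)$.
2. Every piece is $\rho$-tileable, and $Z_k$ contains no vertex mentioned by $\rho$.
3. The set $T$ is consistent. For all $p\in[k]$, we have $J_1\cup\dots\cup J_p\subseteq V_p$, $|J_p|\le m$ and $|V_p|\le m(2K-p)$.
4. Each $B_p$ is determined by $V_p$.
5. Each $R_{i,q}$ is determined by $V_{q-1}\cup V_q$.

We say that the points of $R_{i,q}$ have *guard* $i$ and *level* $q$, and that the points of $Z_k$ have level $\infty$. Thus $B_p$ is the set of points of level greater than $p$. The guard names directions that separate a piece from $Z_k$, while the level controls which directions determine the piece.

Property 1 gives $Z_p\subseteq B_p$ and $B_k=Z_k$. Property 3 gives
$$|T|\le\sum_{p=1}^K m(2K-p)\le\tfrac32mK^2\le\frac n4.\tag{1}$$

**Lemma 17.** *A record that has a layout is evasive.*

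*Proof.* Tile the pieces using Property 2, and tile $Z_k$ using Lemma 14. By Lemma 13, this defines a USO, which agrees with the record. The all-zero point lies in $Z_k$, so the tile of the sink does too. Hence the sink is not mentioned. ∎

**Lemma 18** (Answering). *Suppose that $\rho$ has a layout of length $k<K$. Then, for every variable, some extension of $\rho$ assigns that variable and has a layout.*

*Proof.* Let the variable belong to the vertex $v$. By (1), some dimension $j$ does not occur in $T$. Set
$$J_{k+1}=\{(j,1-v_j)\},\qquad V_{k+1}=J_1\cup\dots\cup J_{k+1},\qquad R_{k+1,k+1}=Z_k\setminus Z_{k+1},$$
and let the other pieces of level $k+1$ be empty.

The new piece and $B_{k+1}=Z_{k+1}$ are determined by $V_{k+1}$, and the new piece is $\rho$-tileable by Lemma 14. Moreover, $|V_{k+1}|\le m(k+1)\le m(2K-k-1)$. So this is a layout for $\rho$.

Since $\hat v\notin Z(J_{k+1})$, the vertex $v$ lies in a piece. Assign the variable according to a tiling of this piece that agrees with $\rho$. The layout remains valid for the extended record. ∎

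### 4.3 Recovering Dimensions

When a layout reaches length $K$, we merge three consecutive indices about which the record knows little, and we append one new level. The merge adds at most $m$ directions to every later set $V_p$. It also moves that set two positions forward, so the bound in Property 3 is preserved. This is why the process can be repeated indefinitely.

**Lemma 19** (Shortening). *If $\rho$ has a layout of length $K$ and $|\rho|\le w$, then $\rho$ has a layout of length $K-1$.*

*Proof.* **Choosing the indices.** A triple $M=\{c,c+1,c+2\}\subseteq[K]$ *touches* the piece $R_{i,q}$ if $i\in M$ or $q\in M$. Take $\lfloor K/3\rfloor$ disjoint triples. Each piece is touched by at most two of them. So for one triple $M$, the record assigns at most $2w/\lfloor K/3\rfloor=n/2$ variables at vertices in the touched pieces.

Fix this triple, and let $A$ be the union of the touched pieces. Since $i\le q$, every touched piece has level at least $c$.

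**Choosing new directions.** By (1), at least $n/4\ge m$ dimensions occur neither in $T$ nor among the assigned variables at vertices in $A$. Choose $m$ of them. There are at most $n/2<2^m$ mentioned vertices in $A$, so some pattern of values on these $m$ dimensions is taken by none of them. Let $J$ be the set of $m$ directions describing this pattern. Then:

- the set $T\cup J$ is consistent;
- the set $F=(A\cap Z(J))\cup Z_K$ contains no mentioned vertex;
- for every touched piece $R$, the set $R\setminus Z(J)$ is $\rho$-tileable, by Lemma 15.

**The new layout.** We mark the objects of the new layout with primes. Define
$$\pi(p)=\begin{cases}p&\text{if }p<c,\\ c&\text{if }p\in M,\\ p-2&\text{if }p>c+2.\end{cases}$$
Set $J'_c=J$, $J'_{\pi(p)}=J_p$ for $p\in[K]\setminus M$, and $J'_{K-1}=\emptyset$. Also set
$$V'_p=\begin{cases}V_p&\text{if }p<c,\\ V_{p+2}\cup J&\text{if }c\le p\le K-2,\\ J'_1\cup\dots\cup J'_{K-1}&\text{if }p=K-1.\end{cases}$$

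Each point $y\notin Z'_{K-1}$ is placed in a new piece by one of four rules.

- **(a)** If $y$ lies in an untouched piece $R_{i,q}$, it goes to $R'_{\pi(i),\pi(q)}$.
- **(b)** If $y$ lies in a touched piece $R_{i,q}$ and $y\notin Z(J)$, it goes to $R'_{c,\pi(q)}$.
- **(c)** If $y$ lies in a touched piece $R_{i,q}$ and $y\in Z(J)$, let $f$ be the least index with $y\notin Z(J'_f)$. Then $y$ goes to $R'_{f,\max(f,\pi(q))}$.
- **(d)** If $y\in Z_K$, it goes to $R'_{c,K-1}$.

We now check the five properties.

**Property 1.** In every rule, the new guard is at most the new level. In rules (a), (b) and (c), a point with new guard $g$ lies outside $Z(J'_g)$ by construction. In rule (d), the point lies in $Z(J'_p)$ for every $p\ne c$. As it is not in $Z'_{K-1}$, it lies outside $Z(J'_c)$.

**Property 2.** The complement of $F$ is partitioned into the untouched pieces and the sets $R\setminus Z(J)$ for touched pieces $R$. Each of these sets is $\rho$-tileable and disjoint from $Z'_{K-1}$. Rule (a) or (b) moves it as a whole into one new piece. In particular $Z'_{K-1}\subseteq F$, so $Z'_{K-1}$ contains no mentioned vertex.

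What remains of a new piece is its intersection with $F$. All old pieces are determined by $T$, so $F$ and all new pieces are determined by $T\cup J$. Therefore this intersection is $\rho$-tileable by Lemma 14.

**Property 3.** The set $T'\subseteq T\cup J$ is consistent, and every $J'_p$ has at most $m$ elements. Nothing changes for $p<c$. For $c\le p\le K-2$, the sets $J'_1,\dots,J'_p$ are among $J_1,\dots,J_{p+2},J$, so they lie in $V'_p$. Moreover,
$$|V'_p|\le m(2K-p-2)+m\le m(2K-p).$$
Finally, $|V'_{K-1}|\le m(K-1)$.

**Property 4.** We claim that
$$B'_p=B_p\quad(p<c),\qquad B'_p=B_{p+2}\cup Z'_p\quad(c\le p\le K-2).\tag{2}$$
Together with $B'_{K-1}=Z'_{K-1}$, this gives the property.

A point of finite old level $q$ has new level at least $\pi(q)$, and a point of $Z_K$ has new level at least $K-1$. Points of old level below $c$ are untouched and keep their level. This proves the first equation.

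Let $c\le p\le K-2$. The same observation gives $B_{p+2}\subseteq B'_p$, and Property 1 gives $Z'_p\subseteq B'_p$. Conversely, let $y\notin B_{p+2}\cup Z'_p$. Then $y$ is placed by rule (a), (b) or (c), and its old level $q$ satisfies $\pi(q)\le p$. If rule (c) applies, then also $f\le p$. So the new level of $y$ is at most $p$, which proves (2).

**Property 5.** Fix a new level $q$, and let $U=V'_{q-1}\cup V'_q$. By Property 4, the set $B'_{q-1}\setminus B'_q$ of points of this level is determined by $U$. It remains to show that the new guard of such a point can be read from its coordinates in $U$. Note that $U$ contains $J'_1,\dots,J'_q$.

*Case 1: $q<c$.* The pieces of this level are unchanged.

*Case 2: $q=c$.* By (2), the old level of the point lies in $M$, so rule (b) or (c) was applied. The guard depends only on the coordinates in $J'_1,\dots,J'_c$.

*Case 3: $c<q\le K-2$.* Here $U=V_{q+1}\cup V_{q+2}\cup J$. By (2), the old level of the point is at most $q+2$. By Property 5 of the old layout, the coordinates in $U$ tell us whether the old level equals $q+2$ and, if so, which old piece contains the point. In that case, the rules need only this piece and the coordinates in $J'_1,\dots,J'_q$. If the old level is smaller, then its image under $\pi$ is below $q$. The point must then have arrived by rule (c) with $f=q$, so its guard is $q$.

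*Case 4: $q=K-1$.* Since $J'_{K-1}$ is empty, only rule (d) produces this level, and the guard is $c$. ∎

*Proof of Theorem 11.* Let $\mathcal H$ be the family of records that have a layout. The empty record has the layout of length $0$, and a layout for a record is also a layout for its subrecords. By Lemma 17, no admissible clause has its record in $\mathcal H$.

Every $\rho\in\mathcal H$ with $|\rho|\le w$ is extendable: apply Lemma 19 if its layout has length $K$, and then apply Lemma 18. So Lemma 6 gives a clause with more than $w$ literals.

Finally, $w=(1-o(1))\,n^{3/2}/(12\sqrt{6\log n})$ and $12\sqrt6<30$. ∎

## 5 Local Search and Polynomial Calculus

### 5.1 Reductions to Local Search

Since the adversary always agrees with a USO, it also applies to the promise version.

**Definition 20** (Local Search Reduction). A *local search reduction of depth $d$* consists of a finite, totally ordered set of nodes. Each node $\alpha$ has two decision trees of depth at most $d$ over the variables $x_{u,j}$:

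- the tree $S_\alpha$ either declares $\alpha$ inactive or outputs a later node, its *successor*;
- the tree $O_\alpha$ outputs a vertex.

On every USO, the first node must be active, and $O_\alpha$ must output the sink whenever $\alpha$ is active and its successor is inactive.

The number of nodes is not restricted. Note that a single tree computes the whole successor.

**Corollary 21.** *Every local search reduction has depth $\Omega(n^{3/2}/\sqrt{\log n})$.*

*Proof.* Suppose that $3d\le w$, and answer all queries within the family $\mathcal H$ from the proof of Theorem 11. Evaluate $S_\alpha$ at the first node. It reports that the node is active, because the resulting record agrees with a USO.

Given the answers showing that $\alpha$ is active with successor $\beta$, evaluate $S_\beta$. If $\beta$ is active, keep only the answers used by $S_\beta$ and continue from $\beta$. Eventually we reach a node $\alpha$ whose successor is inactive. Now evaluate $O_\alpha$, and assign one variable at the vertex $v$ that it outputs.

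Before each extension, the record had at most $3d$ variables, so all these extensions exist. The final record is evasive and mentions $v$. Hence it agrees with a USO whose sink is not $v$, and the reduction fails on this USO. ∎

### 5.2 A Refutation of Linear Degree

In *polynomial calculus* [7], a clause is written as the product of $1-x$ over its positive literals and of $x$ over its negative literals. From these polynomials and the polynomials $x^2-x$, one derives new ones by linear combinations and by multiplication with variables. A refutation derives $1$, and its size is its total number of monomials.

**Theorem 22.** *Over every field, $\mathcal F_n$ has a polynomial calculus refutation of degree at most $2n$ and size $2^{O(n)}$, which is polynomial in the length of $\mathcal F_n$.*

*Proof.* Let $\mu_I(u)=\prod_{j\in I}(1-x_{u,j})$. For a face $F$ spanned by $I$, let $\sigma(F)=\sum_{u\in F}\mu_I(u)$, which counts its sinks. We derive $\sigma(F)-1$ for all faces by induction on $|I|$. For $I=\emptyset$, this polynomial is zero.

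Otherwise, choose $j\in I$ and split $F$ along $j$ into $F_0$ and $F_1$. For $t\in\{0,1\}$, let
$$a_t=\sum_{u\in F_t}\mu_I(u),\qquad b_t=\sum_{u\in F_t}x_{u,j}\,\mu_{I\setminus\{j\}}(u).$$
The polynomials $a_t+b_t-1=\sigma(F_t)-1$ have already been derived.

Both $a_0a_1$ and $b_0b_1$ are sums over pairs $u\in F_0$, $v\in F_1$. Since $j\in I_{u,v}\subseteq I$, each summand is a multiple of the polynomial of a non-clash clause for $u$ and $v$. The identity
$$a_0+a_1-1=a_0a_1-b_0b_1+b_1(a_0+b_0-1)+(1-a_0)(a_1+b_1-1)$$
therefore derives $\sigma(F)-1$ in degree at most $2|I|$.

Finally, $\sigma(\mathfrak C)$ is the sum of the polynomials of the non-sink clauses. Subtracting $\sigma(\mathfrak C)-1$ from it gives $1$. There are $3^n$ faces, and each contributes size $2^{O(n)}$. ∎

Thus Theorem 11 could not have been obtained from a degree lower bound for polynomial calculus.

## 6 Future Work

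The minimum width of a refutation of $\mathcal F_n$ lies between $\Omega(n^{3/2}/\sqrt{\log n})$ and $O(n^2)$, and we have not closed this gap. Our main loss occurs in (1). Each set $V_p$ has only $O(K\log n)$ directions, but we require their union to be consistent. An argument that only needs consistency among a few of these sets at a time might give a nearly quadratic bound.

We also do not know whether $\mathcal F_n$ has resolution refutations of size $2^{O(n)}$. Theorem 10 excludes this only for $\mathcal G_n$. The size–width relation of [5] gives nothing for general resolution here, because the formula has $n2^n$ variables.

Finally, our adversary does not try to keep its orientations acyclic. It would be interesting to know whether linear width becomes possible when clauses excluding directed cycles are added as axioms.
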